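# Asymptotically Optimal Bandits for Conversions with Arbitrary Hidden Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online advertising, a sale is reported long after the display that caused it, and the absence of a sale is never reported. Vernade, Cappé and Perchet (2017) studied this bandit problem for i.i.d. delays of known distribution. Their regret bound is within a factor $1/(1-\theta^*)$ of optimal, where $\theta^*$ is the best conversion rate. We let the delays form an arbitrary unknown sequence, which may contain infinite values. Suppose that the delays of $V_t=\rho_t t$ rounds have elapsed by time $t$, a number that the learner cannot observe. Our algorithm then plays a suboptimal arm $k$ with probability at most $(1+o(1))/(t\,d(\rho_t\theta_k,\rho_t\theta^*))$, where $d$ is the Bernoulli divergence. The remainder vanishes as $V_t\to\infty$, uniformly over delay sequences. The algorithm attains the exact asymptotic lower bound for every i.i.d. delay law, censored or not, and for a large class of non-stationary delays. Over all sequences, the optimal constant is given by the Poisson divergence, and the algorithm attains it too.

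## 1 INTRODUCTION

An advertiser chooses a display in a fraction of a second, but may wait weeks for the resulting purchase, or *conversion* [2]. In the meantime, a display that failed looks exactly like one whose conversion is still to come.

Vernade, Cappé and Perchet [18] resolved this ambiguity by weighting each past pull with the probability that its delay has elapsed. Their DelayedKLUCB algorithm therefore needs i.i.d. delays with a known law. Its analysis replaces Bernoulli by Poisson divergences, which leaves a gap to their lower bound. They proposed unknown and context-dependent delay laws as a direction for further work.

In practice, delays vary with the season and the audience, reports arrive in batches, and tracking outages erase whole periods. We therefore assume only that the delay sequence does not react to the learner. The main difficulty is that the learner does not know its own sample sizes, so the conversion counts of arms played at different times cannot be compared directly.

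Section 2 describes the model and Section 3 discusses earlier work. Section 4 extends the lower bounds of [18] to non-stationary delays. Section 5 constructs an estimator and a test that are valid for every delay sequence. Section 6 gives the algorithm and the main result, Theorem 7. Section 7 works out its consequences in several delay models.

## 2 A MODEL WITH ARBITRARY DELAYS

### 2.1 CONVERSIONS UNDER A HIDDEN DELAY SEQUENCE

There are $K\ge2$ arms with unknown rates $\theta\in(0,1)^K$. Write $\theta^*=\max_k\theta_k$, $\Delta_k=\theta^*-\theta_k$ and $r_k=\theta_k/\theta^*$. Arm 1 is optimal, possibly with others, and at least one arm is suboptimal.

A sequence $D_1,D_2,\ldots\in\{0,1,\ldots\}\cup\{\infty\}$ is fixed in advance and hidden. In round $s$:

- the learner plays an arm $A_s$, and $C_s\sim\mathrm{Bernoulli}(\theta_{A_s})$ is drawn;
- if $C_s=1$, the index $s$ is reported at the end of round $s+D_s$. Otherwise nothing is ever reported.

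We say that round $s$ is *due* at time $s+D_s$, and we set

$$V_t=\#\{s:s+D_s\le t\},\qquad \rho_t=V_t/t,\qquad M_t=\sum_{s:\,s+D_s\le t}C_s,$$

with $V_0=\rho_0=M_0=0$. The learner sees $M_t$ but not $V_t$. Random delays that are independent of all other draws are covered by conditioning.

As in [18], the regret $L(T)$ is the expected number of conversions reported by time $T$ when arm 1 is always played, minus $\mathbb E M_T$.

**Lemma 1.** $L(T)=\sum_{s\le T}\mathbb P(s+D_s\le T)\,\mathbb E[\Delta_{A_s}]$ whenever the delays are deterministic or mutually independent.

*Proof.* Round $s$ contributes $\mathbb E[\Delta_{A_s}\mathbf 1\{s+D_s\le T\}]$, and $A_s$ is independent of $D_s$. ∎

### 2.2 THE I.I.D. MODELS AND THE REGRET CONSTANTS

The uncensored model of [18] has i.i.d. finite delays with CDF $\tau$. Its censored model replaces each delay larger than a threshold $m$ by $\infty$.

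Let $d$ be the Bernoulli Kullback–Leibler divergence and $d_{\rm Pois}(p,q)=p\log(p/q)+q-p$. For $r,\mu\in(0,1)$, put

$$h(r,\mu)=\frac{d(r\mu,\mu)}{\mu},\qquad h(r,0)=r\log r+1-r.$$

The function $h$ is continuous and increasing in $\mu$ (Lemma 11). Define

$$\kappa(\rho)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\theta^*h(r_k,\rho\theta^*)},\qquad \rho\in[0,1].$$

Explicitly,

$$\kappa(\rho)=\sum_{k:\Delta_k>0}\frac{\rho\Delta_k}{d(\rho\theta_k,\rho\theta^*)}\quad(\rho>0),\qquad \kappa(0)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{d_{\rm Pois}(\theta_k,\theta^*)}.$$

Thus $\kappa$ decreases continuously from the Poisson constant $\kappa(0)$ to the Lai–Robbins constant $\kappa(1)$ [10].

Finally, let

$$H=\max\Big\{K,\ \frac1{\min_k\theta_k},\ \frac1{1-\theta^*},\ \max_{k:\Delta_k>0}\frac1{\Delta_k}\Big\}.$$

The letter $B$ denotes a number of the form $H^c$, where $c>0$ is an absolute constant that may change from one occurrence to the next. In particular, **$B$ never depends on the delays.**

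## 3 RELATED WORK ON DELAYED BANDITS

In the censored model, [18] proves the lower bound $\kappa(\tau_m)\log T$. Theorem 11 of that paper bounds the regret of DelayedKLUCB by $\kappa(\tau_m)\log T/(1-\theta^*)$, up to a factor arbitrarily close to one and lower-order terms. Its proof gives the slightly better constant $\kappa(0)$. We obtain $\kappa(\tau_m)$ in that model without knowing $\tau$ or $m$. For arbitrary sequences we obtain $\kappa(0)$, with an additive term for pending rounds.

Later work dispensed with the knowledge of the delay law but kept stationarity. Vernade et al. [19] treat linear bandits, and Manegueu et al. [14] treat arm-dependent delays with polynomial tails. Lancewicki et al. [11] and Han [8] allow general reward-dependent delays. The gap-dependent bounds in [8, 11, 14] have leading terms of order $\sum_k\log T/\Delta_k$, without the exact constant.

Arbitrary delay sequences have been studied when *every* outcome is reported, zeros included [9, 15, 17]. For instance, Schlisselberg et al. [17] obtain regret $O(\sum_k\log T/\Delta_k+\sigma\sum_k\Delta_k/K)$, where $\sigma$ is the largest number of pending observations. These methods use the number of outcomes received, which is hidden here. We know of no earlier logarithmic regret bound for conversion feedback under arbitrary delays.

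Several of our tools are classical. Conditioning on a success to remove a common time effect is the idea behind Cox's partial likelihood [4]. Lindon and Malek [13] use it for conversion experiments, and Wu and Wager [20] use it for Thompson sampling. Lindon and Kallus [12] base inference with delayed outcomes on the randomization alone. Our test is an e-value with predictable bets in the sense of [16]. Exploring at the estimated rates of the lower bound goes back to [7], see also [3]. Exploring with probability of order $1/t$ is the $\varepsilon_t$-greedy rule of [1].

The new ingredients are the statistic (1), which is efficient for every delay sequence, and the random audits of Section 5.3. Unlike [8, 11, 14], we keep the assumption of [18] that delays do not depend on the arm played.

## 4 LOWER BOUND ON THE REGRET

In this section the delays are independent, with arbitrary laws that the learner may know. Deterministic sequences are a special case. Put

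$$p_s=\mathbb P(D_s<\infty),\qquad w_s=\mathbb P(s+D_s\le T),\qquad \bar V_T=\mathbb EV_T=\sum_{s\le T}w_s,$$

and assume $\bar V_T\to\infty$. A policy is *uniformly efficient* if $L(T)=o(\bar V_T^{\alpha})$ for all $\alpha>0$ and all $\theta\in(0,1)^K$. For i.i.d. delays this is the usual notion.

The next computation follows Lemma 2 of [18]. Let $O_s=D_s$ if $C_s=1$ and $s+D_s\le T$, and $O_s=\infty$ otherwise.

**Lemma 2.** If $\theta$ and $\theta'$ differ only in arm $k$, the divergence between the two laws of $(A_s,O_s)_{s\le T}$ is $\sum_{s\le T}\mathbb P_\theta(A_s=k)\,d(w_s\theta_k,w_s\theta_k')$.

*Proof.* The law of $A_s$ given the earlier pairs does not depend on the parameter. Given the earlier pairs and $A_s=k$, the likelihood ratio of $O_s$ is $\theta_k/\theta'_k$ with probability $w_s\theta_k$, and $(1-w_s\theta_k)/(1-w_s\theta_k')$ otherwise. Apply the chain rule. ∎

**Theorem 3.** Let $\rho_+=\limsup_s p_s$. Every uniformly efficient policy satisfies

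$$\liminf_{T\to\infty}\frac{L(T)}{\log\bar V_T}\ge\kappa(\rho_+).$$

The proof, in Appendix B, raises one suboptimal rate just above $\theta^*$. Efficiency forces the divergence in Lemma 2 to be at least $(1-o(1))\log\bar V_T$, and the monotonicity of $h$ converts this into regret.

## 5 DELAY-FREE ESTIMATORS AND TESTS

Fix a delay sequence with infinitely many finite terms. Sort the rounds of finite delay by due time, breaking ties by index. Let $\mathcal S_n$ be the set of the first $n$ rounds in this order, and let $t_n$ be the due time of the $n$-th. These objects are deterministic but unknown to the learner.

The learner reads reports one at a time, in the same order. Let $\nu(j)\ge j$ be the position in the order of the round that produces the $j$-th report. The $\sigma$-field $\mathcal F_s$ contains all draws made up to the end of round $s$, including unreported conversions.

Each round receives one of three types, drawn at random:

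- a *duel* of a pair $\{k,l\}$, in which a fair coin selects $k$ or $l$;
- a *probe* of an arm $k$, in which $k$ is played;
- a *greedy* round.

We write $\chi_{k,s}$ for the indicator that round $s$ is a probe of $k$, and $\pi_{k,s}=\mathbb E[\chi_{k,s}\mid\mathcal F_{s-1}]$.

### 5.1 RATIO ESTIMATOR

Among the reports read so far, let $U_{kl}$ count those from $\{k,l\}$-duels in which $k$ was played. Put $N_{kl}=U_{kl}+U_{lk}$.

**Lemma 4.** Suppose that the policy does not use the coin of a duel before reading that duel's report. Then the arms attached to successive $\{k,l\}$-duel reports can be realized as an initial segment of an i.i.d. sequence, each term being $k$ with probability $\theta_k/(\theta_k+\theta_l)$.

*Proof.* Such a duel converts with probability $(\theta_k+\theta_l)/2$. Given that it converts, its arm has the stated law. Nothing else in the run depends on that arm until the report is read. The run therefore has the same law if the arm is drawn only at that moment, as the next unused term of an i.i.d. sequence. ∎

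We estimate $r_k$ by rounding $\min_{l\ne k}U_{kl}/\max(1,U_{lk})$.

### 5.2 TEST STATISTIC

Duels alone do not give the optimal constant. We also compare the rare probes of an arm with all the rounds played around them. For $i\ge1$, set

$$\epsilon_i=i^{-1/4},\qquad \gamma_i=\epsilon_i2^{-i},\qquad g_i=\lceil\sqrt i\,\rceil,\qquad \Gamma_i=\Big\{\frac1{i+1},\ldots,\frac i{i+1}\Big\}.$$

Fix $n$, $i$, an arm $k$ and $r\in(0,1)$. Define

$$x_s=C_s\mathbf 1\{s\in\mathcal S_n\},\qquad m_s=1+\sum_{u<s}x_u,\qquad \mu_s=\frac{m_s}{s+1},\qquad v_s=\frac{1-r\mu_s}{1-\mu_s}.$$

Let $f_s=r$ if $x_s=1$ and $f_s=v_s$ if $x_s=0$. Put

$$q_s=\mathbf 1\{m_s\ge4^{g_i}\}\min\Big\{\pi_{k,s},\ \frac{1+\epsilon_i}{m_sh(r,\mu_s)}\Big\}$$

and

$$Z_{k,i}(n,r)=\sum_{s\le t_n}q_s\Big(\frac{\chi_{k,s}}{\pi_{k,s}}\log f_s+1-f_s\Big),\tag{1}$$

where terms with $q_s=0$ are zero. For $n=\nu(j)$, the learner can compute (1) from its first $j$ reports without knowing $n$.

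Here $f_s$ is the likelihood ratio of $\mathrm{Bernoulli}(r\mu_s)$ to $\mathrm{Bernoulli}(\mu_s)$. The baseline $\mu_s$ may be far from the true mean of $x_s$. The term $1-f_s$, which is collected on all rounds, corrects for this.

**Proposition 5.** If arm $k$ is optimal, then $\mathbb E\exp Z_{k,i}(n,r)\le1$ for all fixed $n,i,r$.

*Proof.* Both $q_s$ and $v_s$ are $\mathcal F_{s-1}$-measurable. Consider a round with $q=q_s>0$, and write $\pi=\pi_{k,s}$. Generate $C_s=\mathbf 1\{\omega_s\le\theta_{A_s}\}$ with an independent uniform variable $\omega_s$. Let $f^*$ be the value that $f_s$ would take if $k$ were played. Since $\theta_k=\theta^*$ and $r<v_s$, we have $f_s\ge f^*$, with equality on a probe of $k$.

Given $\mathcal F_{s-1}$ and $\omega_s$, the exponential of the $s$-th term thus has mean at most

$$\big(1+\pi((f^*)^{q/\pi}-1)\big)e^{q(1-f^*)}\le\big(1+q(f^*-1)\big)e^{-q(f^*-1)}\le1.$$

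The first inequality uses $q\le\pi$ and the concavity of $y\mapsto y^{q/\pi}$. Iterate over $s$. ∎

### 5.3 RANDOM AUDITS

Proposition 5 concerns a fixed $n$, whereas the learner can only select $n=\nu(j)$. Optional stopping does not apply, because a late report changes earlier terms of (1). A union bound over $n$ would change the leading constant. We avoid both problems by choosing $j$ at random, after the fact.

**Lemma 6.** Let $i\ge2$ and $n_i=\lceil H2^{i+1}\rceil$. When the $2^i$-th report is read, draw $J$ uniformly from $\{2^{i-1}+1,\ldots,2^i\}$. For each $n$, let $\mathcal E_n$ be an event determined by the sampling probabilities, types, arms and conversions of rounds $1,\ldots,t_n$. Then

$$\mathbb P(\mathcal E_{\nu(J)})\le5H\max_{n\le n_i}\mathbb P(\mathcal E_n)+e^{-2^{i-2}}.$$

*Proof.* Each round converts with conditional probability at least $1/H$. Lemma 10(a) gives $\mathbb P(\nu(2^i)>n_i)\le e^{-2^{i-2}}$.

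Condition on everything drawn before $J$. This determines $\nu(j)$ and $\mathbf 1\{\mathcal E_{\nu(j)}\}$ for all $j\le2^i$. On $\{\nu(2^i)\le n_i\}$, the conditional probability of $\mathcal E_{\nu(J)}$ is at most $2^{1-i}\sum_{n\le n_i}\mathbf 1\{\mathcal E_n\}$. Take expectations and use $2^{1-i}n_i\le5H$. ∎

## 6 ALGORITHM

The algorithm starts in stage 1, and stage $i\ge2$ begins when the $2^i$-th report is read. Several stages may begin at the end of the same round. Each arm has a *rank* $R_k$, which records the last stage at which it was rejected.

> **Algorithm 1: AuditGreedy.** The only input is $K$. Initially $R_k=1$ and $\hat r_k=1/2$ for all $k$.
>
> **In round $s$, during stage $i$:**
>
> 1. If $N_{kl}\ge i^5$ for all pairs, set every $\pi_{k,s}=0$. Otherwise, with $\hat\mu_s=(M_{s-1}+1)/(s+1)$, set
> $$\pi_{k,s}=\min\Big\{\frac1{2K},\ \frac{1+2\epsilon_i}{(M_{s-1}+1)\,h(\hat r_k,\hat\mu_s)}\Big\}.$$
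> 2. Choose a probe of $k$ with probability $\pi_{k,s}$, and a duel of $\{k,l\}$ with probability $\gamma_{\max(R_k,R_l)}/K^2$. With the remaining probability, play an arm of smallest rank.
> 3. Read the new reports one at a time.
>
> **When stage $i\ge2$ begins,** draw $J_i$ uniformly from $\{2^{i-1}+1,\ldots,2^i\}$. Then, for each arm $k$:
>
> 1. Set $\hat r_k$ to a point of $\Gamma_i$ nearest to $\min_{l\ne k}U_{kl}/\max(1,U_{lk})$.
> 2. *Reject* $k$, that is, set $R_k=i$, if
> $$U_{lk}-U_{kl}>i\sqrt{N_{kl}}\ \text{ for some }l\ne k,\qquad\text{or}\qquad Z_{k,i}(\nu(J_i),\hat r_k)\ge\log(i^52^i).$$

The probe and duel probabilities add up to at most $3/4$. As long as neither arm of a pair is rejected, their duel probability stays constant. This supplies extra exploration when the probes are inconclusive.

**Finite-time analysis of AuditGreedy.**

**Theorem 7.** For every delay sequence, every suboptimal arm $k$ and every $t$ with $V_t\ge1$,

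$$\mathbb P(A_{t+1}=k)\le\frac{1+B\,(\log(V_t+2))^{-1/4}}{t\;d(\rho_t\theta_k,\rho_t\theta^*)}.$$

*Proof.* We give the main steps here and the full argument in Appendix C. The stage $i$ of round $t+1$ satisfies $2^i\asymp V_t$ with high probability.

1. Each pair has produced at least of order $i^{3/4}$ duel reports, so $\hat r_k$ is accurate to $i^{-1/3}$ (Lemma 12).
2. Outside an event of probability $O(2^{-i}/i)$, greedy rounds play an optimal arm and suboptimal arms have total probability $O(i^32^{-i})$ (Lemma 13).
3. Arm $k$ is rejected at stage $i$ with probability $1-O(i^{-4})$ (Lemma 14). Late reports only make the probe rate larger than the weight $q_s$ requires, and the main part of (1) then telescopes to about $(1+\epsilon_i)\,i\log2$.
4. Once $k$ is rejected, its duels are negligible and its probe rate gives the stated bound. ∎

Since $t\,d(\rho_t\theta_k,\rho_t\theta^*)=\theta^*V_t\,h(r_k,\rho_t\theta^*)$ and $\kappa(0)\le B$, the theorem gives, for all $t\ge0$,

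$$\mathbb E[\Delta_{A_{t+1}}]\le\frac{\kappa(\rho_t)+B(\log(V_t+2))^{-1/4}}{V_t+1}.\tag{2}$$

**Corollary 8 (arbitrary delays).** Let $\sigma_T=\max_{t\le T}\#\{s\le t:\ t<s+D_s\le T\}$. For every delay sequence and every $T$,

$$L(T)\le\kappa(0)\log(V_T+1)+\sigma_T\max_k\Delta_k+B(\log(V_T+2))^{3/4}.$$

*Proof.* List the $V_T$ rounds due by time $T$ in order of play. If $s$ is the $j$-th of them, then $V_{s-1}\ge j-1-\sigma_T$. Charge $\max_k\Delta_k$ to each of the first $\sigma_T$. By (2), the others cost at most

$$\sum_{u=0}^{V_T-1}\frac{\kappa(0)+B(\log(u+2))^{-1/4}}{u+1}.$$

Comparing this sum with an integral gives the claim. ∎

Rounds with infinite delay do not count in $\sigma_T$.

**Corollary 9 (exact optimality).** Let the delays be independent, and put $G_t=\sum_{s\le t}p_s$. Assume that $G_t\to\infty$ and $\bar V_t/G_t\to1$. With $\rho_-=\liminf_tG_t/t$,

$$\limsup_{T\to\infty}\frac{L(T)}{\log\bar V_T}\le\kappa(\rho_-).$$

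If $p_s\to\rho\in[0,1]$, then $L(T)\sim\kappa(\rho)\log\bar V_T$. In that case no uniformly efficient policy has a smaller constant, even if it knows the delay laws.

*Proof.* Fix $\eta\in(0,1)$. The variable $V_t$ is a sum of independent Bernoulli variables, so the Chernoff bound gives $\mathbb P(V_t<(1-\eta)G_t)=o(1/G_t)$. On the complementary event, $\rho_t\ge(1-\eta)^2\rho_-$ for large $t$. Average (2) over the delays and let $\eta\to0$. By continuity of $\kappa$,

$$\mathbb E[\Delta_{A_s}]\le\frac{\kappa(\rho_-)+o(1)}{1+G_s}.$$

Now use Lemma 1 and $\sum_{s\le T}p_s/(1+G_s)\le\log(1+G_T)$. The resulting bound holds for every $\theta$, so the algorithm is uniformly efficient. Theorem 3 gives the remaining claims. ∎

## 7 EXAMPLES

**I.i.d. delays.** Take any law with $\rho=\mathbb P(D_1<\infty)>0$. Then $\bar V_t=\sum_{j<t}\mathbb P(D_1\le j)\sim\rho t$, so $L(T)\sim\kappa(\rho)\log T$. This matches both lower bounds of [18], with no knowledge of the law and no tail condition.

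**Drifting delays.** Suppose that the law of $D_s$ depends on an arbitrary fixed sequence of contexts, with independent draws and $\sup_s\mathbb P(D_s>u)\to0$ as $u\to\infty$. Then $L(T)\sim\kappa(1)\log T$. The same holds for every deterministic sequence with $D_s=o(s)$.

**Vanishing visibility.** Let $D_s=0$ with probability $s^{-a}$ and $D_s=\infty$ otherwise, independently, where $0<a<1$. The optimal regret is $(1-a+o(1))\kappa(0)\log T$. Here $\sigma_T=0$, so averaging over the delays shows that no policy satisfies Corollary 8 for all $\theta$ with a smaller constant in place of $\kappa(0)$. The Poisson divergence, which is a relaxation in [18], is therefore exact for arbitrary delays.

**A learner that knows all the delays.** Take any deterministic sequence with $V_t\sim G_t\to\infty$. By Theorem 3, a uniformly efficient learner that is given the whole sequence still has regret at least $(\kappa(1)-o(1))\log V_T$. Lemma 8 of [18] states that $d_{\rm Pois}(p,q)\ge(1-q)d(p,q)$ for $0<p<q<1$. Hence $\kappa(0)\le\kappa(1)/(1-\theta^*)$, and AuditGreedy is asymptotically within a factor $1/(1-\theta^*)$ of that learner.

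**Constant delay.** Let $D_s=\sigma$ and $T\ge2\sigma$, and suppose that $K-1$ arms have the same gap $\Delta$. The first $\sigma$ rounds are played without feedback, so every policy loses at least $(1-1/K)\sigma\Delta$ for some labelling of the arms. The coefficient of $\sigma_T$ in Corollary 8 is thus tight up to the factor $1-1/K$ on these instances.

## 8 CONCLUSION

Learning from delayed conversions at the optimal asymptotic rate requires neither a known delay law nor stationarity. One anytime algorithm attains the exact constant in the i.i.d. models and the best constant that can hold for all delay sequences.

Some questions remain. Our lower-order constants are polynomial in $H$ but large, and we make no claim about short horizons. When $p_s$ oscillates, the constants $\kappa(\rho_+)$ and $\kappa(\rho_-)$ may differ, by a factor of at most $1/(1-\theta^*)$. We do not prove exact optimality when a constant fraction of the rounds stays pending, and we do not treat delays that react to the learner.

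## References

[1] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[2] O. Chapelle. Modeling delayed feedback in display advertising. *KDD*, 2014.

[3] R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[4] D. R. Cox. Partial likelihood. *Biometrika*, 1975.

[5] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[6] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

[7] T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

[8] Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.

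[9] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[10] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[11] T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

[12] M. Lindon, N. Kallus. Design-based anytime-valid inference for randomized experiments with delayed outcomes and staggered entry. arXiv:2603.25971, 2026.

[13] M. Lindon, A. Malek. Anytime-valid inference for multinomial count data. *NeurIPS*, 2022.

[14] A. G. Manegueu, C. Vernade, A. Carpentier, M. Valko. Stochastic bandits with arm-dependent delays. *ICML*, 2020.

[15] S. Masoudian, J. Zimmert, Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.

[16] A. Ramdas, P. Grünwald, V. Vovk, G. Shafer. Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*, 2023.

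[17] O. Schlisselberg, T. Lancewicki, P. Auer, Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.

[18] C. Vernade, O. Cappé, V. Perchet. Stochastic bandit models for delayed conversions. *UAI*, 2017. arXiv:1706.09186.

[19] C. Vernade, A. Carpentier, T. Lattimore, G. Zappella, B. Ermis, M. Brueckner. Linear bandits with stochastic delayed feedback. *ICML*, 2020.

[20] H. Wu, S. Wager. Partial likelihood Thompson sampling. *UAI*, 2022.

## A Concentration results and divergence estimates

**Lemma 10.** Let $Y_s$ be $\mathcal F_s$-measurable, with $s$ ranging over a deterministic set of size $n$. Let $S=\sum_sY_s$, and call $\bar S=\sum_s\mathbb E[Y_s\mid\mathcal F_{s-1}]$ its *compensator*. For $a>0$:

(a) If $Y_s\in[0,1]$, then $\mathbb P(\bar S\ge a,\ S\le a/2)\le e^{-a/8}$.

(b) If $Y_s\in[0,1]$, then $\mathbb P(\pm(S-\bar S)\ge a)\le e^{-2a^2/n}$ for each sign.

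(c) If $|Y_s-\mathbb E[Y_s\mid\mathcal F_{s-1}]|\le b$, then

$$\mathbb P\Big(S-\bar S\le-a,\ \sum_s\operatorname{Var}(Y_s\mid\mathcal F_{s-1})\le v\Big)\le e^{-a^2/(2v+2ab)}.$$

*Proof.* Part (b) is the Azuma–Hoeffding inequality and part (c) is Freedman's inequality [5]. For (a), the bound $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$ gives $\mathbb E\exp((1-e^{-1})\bar S-S)\le1$. Apply Markov's inequality and $1/2-e^{-1}>1/8$. ∎

Let $\bar\mu=1-1/(2H)$ and $\mathcal K=[1/(2H),\bar\mu]\times[0,\bar\mu]$. Every suboptimal arm has $r_k\in[1/H,1-1/H]$.

**Lemma 11.**

(a) The function $h$ is continuous, increasing in $\mu$, and at least $(1-r)^2/2$. On $\mathcal K$, we have $1/B\le h\le B$, and $\log h$ is $B$-Lipschitz.

(b) Fix $r$ and let $\Phi(n,m)=m\,h(r,m/n)$. For $m\ge1$, $\mu=m/n$ and $v=(1-r\mu)/(1-\mu)$, put

$$a=\log v+1-v,\qquad b=v-r-r\log(v/r).$$

If $x\in\{0,1\}$ and both $(r,\frac mn)$ and $(r,\frac{m+x}{n+1})$ lie in $\mathcal K$, then

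$$\frac{a+bx}{\Phi(n,m)}\ge\log\frac{\Phi(n+1,m+x)}{\Phi(n,m)}-B\Big(\frac x{m^2}+\frac1{n^2}\Big).$$

*Proof.* Let $\varphi(\mu)=d(r\mu,\mu)$. Differentiation gives

$$\varphi'=b,\qquad \varphi-\mu\varphi'=a,\qquad \varphi''(\mu)=\frac{(1-r)^2}{(1-r\mu)(1-\mu)^2}.$$

By Taylor's formula,

$$h(r,\mu)=r\log r+1-r+\mu\int_0^1(1-y)\varphi''(y\mu)\,dy.$$

We have $r\log r+1-r\ge(1-r)^2/2$, and $\varphi''$ is positive and increasing. On $\mathcal K$, the functions $|\log r|$, $\varphi''$ and the partial derivatives of $\varphi''$ are bounded by $B$. This proves (a).

For (b), the gradient of $\Phi(n,m)=n\varphi(m/n)$ is $(a,b)$. At a point $(n',\mu'n')$ of the segment from $(n,m)$ to $(n+1,m+x)$, the second derivative along the segment is $\varphi''(\mu')(x-\mu')^2/n'$. This is at most $B/m$ if $x=1$, and at most $Bm/n^2$ if $x=0$. Apply Taylor's formula, divide by $\Phi(n,m)\ge m/B$, and use $y-1\ge\log y$. ∎

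## B Details on the lower bound

Fix a suboptimal arm $k$, and obtain $\theta'$ by replacing $\theta_k$ with some $\theta'_k\in(\theta^*,1)$. Put

$$Y_k=\frac1{\bar V_T}\sum_{s\le T}w_s\mathbf 1\{A_s=k\}\in[0,1].$$

By Lemma 1, $L(T)=\bar V_T\sum_l\Delta_l\mathbb E_\theta Y_l$. Uniform efficiency gives $\mathbb E_\theta Y_k\to0$ and $1-\mathbb E_{\theta'}Y_k=o(\bar V_T^{\alpha-1})$ for every $\alpha>0$.

For any $[0,1]$-valued statistic $Y$, the divergence between two laws is at least $d(\mathbb EY,\mathbb E'Y)$ [6, Lemma 1]. Moreover, $d(x,y)\ge(1-x)\log\frac1{1-y}-\log2$. Lemma 2 therefore gives

$$\sum_{s\le T}\mathbb P_\theta(A_s=k)\,d(w_s\theta_k,w_s\theta_k')\ge(1-o(1))\log\bar V_T.$$

Fix $\eta>0$ and let $\rho=\min(1,\rho_++\eta)$. Outside a finite set of rounds that does not depend on $T$, we have $w_s\le p_s\le\rho$, and so

$$d(w_s\theta_k,w_s\theta_k')\le w_s\theta_k'\,h(\theta_k/\theta_k',\rho\theta_k').$$

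The exceptional rounds contribute $O(1)$. Hence

$$\liminf_T\frac{\bar V_T\,\mathbb E_\theta Y_k}{\log\bar V_T}\ge\frac1{\theta_k'\,h(\theta_k/\theta_k',\rho\theta_k')}.$$

Let $\eta\to0$ and $\theta_k'\downarrow\theta^*$, multiply by $\Delta_k$, and sum over $k$. This proves Theorem 3. ∎

## C Analysis of AuditGreedy

Setting $D_s=0$ for $s>t$ changes neither $V_t$ nor the law of $A_{t+1}$. We may thus assume that infinitely many delays are finite, so that every stage begins almost surely.

Write $R_{k,i}$, $\hat r_{k,i}$ and $N_{kl,i}$ for the values just after the update that opens stage $i$. Put $\bar\theta_s=\mathbb E[\theta_{A_s}\mid\mathcal F_{s-1}]$. "Large" always means larger than some $B$. A probability bound of the form $Be^{-i^a/B}$ needs to be proved only for large $i$, and it absorbs any fixed power of $i$.

We use two facts repeatedly.

**(F1)** The $n$-th round in the due order is played before $n$ reports have been read. For $n\ge2$, its stage is therefore at most $\log_2n$. Also, all conversions of $\mathcal S_n$ are among the first $n$ reports.

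**(F2)** Ranks never decrease and never exceed the current stage. If $R_k,R_l\le j$, the current round is a converting $\{k,l\}$-duel with conditional probability at least $\gamma_j/H^3$.

### C.1 Duels

By Lemma 4, the difference $U_{1k}-U_{k1}$ after $u$ reports of $\{1,k\}$-duels is a sum of $u$ i.i.d. signs with mean $\Delta_k/(\theta_1+\theta_k)$. By Hoeffding's inequality, it falls at least $i\sqrt u$ below its expectation with probability at most $e^{-i^2/2}$. A union bound over $1\le u\le2^i$ and over the other arms gives

$$\mathbb P(\text{the duel criterion rejects arm 1 at stage }i)\le K2^ie^{-i^2/2}.\tag{3}$$

If $k$ is suboptimal and $u\ge16H^2i^2$, the expectation is at least $u/(2H)\ge2i\sqrt u$. Hence

$$\mathbb P(N_{1k,i}\ge16H^2i^2,\ k\text{ is not rejected at stage }i)\le2^ie^{-i^2/2}.\tag{4}$$

**Lemma 12.** Let $\mathcal A_i$ be the event that $|\hat r_{k,i}-r_k|\le i^{-1/3}$ for all suboptimal $k$. Then $\mathbb P(\mathcal A_i^c)\le Be^{-i^{1/12}/B}$.

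*Proof.* Fix a pair $\{k,l\}$. By (F1) and (F2), the number of its converting duels in $\mathcal S_{2^i}$ has compensator at least

$$H^{-3}i^{-1/4}\sum_{n=2}^{2^i}\frac1n\ge\frac{i^{3/4}}{2H^3}=:2u_0.$$

By Lemma 10(a), $N_{kl,i}>u_0$ except with probability $e^{-u_0/4}$.

Let $\delta=i^{-1/3}/(32H^2)$. Consider the frequency of $k$ among the first $u$ terms of the sequence of Lemma 4. It is within $\delta$ of $\theta_k/(\theta_k+\theta_l)$ for all $u>u_0$, except with probability

$$2\sum_{u>u_0}e^{-2u\delta^2}\le Be^{-i^{1/12}/B}.$$

Take a union bound over pairs. We have $\theta_k/(\theta_k+\theta_l)\le1-1/(2H)$, and $y\mapsto y/(1-y)$ is $16H^2$-Lipschitz on $[0,1-1/(4H)]$. Each ratio $U_{kl}/U_{lk}$ is thus within $i^{-1/3}/2$ of $\theta_k/\theta_l$.

For suboptimal $k$, the minimum over $l\ne k$ is then within $i^{-1/3}/2$ of $r_k$, and it lies in $[0,1]$ for large $i$. Rounding adds at most $1/(i+1)\le i^{-1/3}/2$. ∎

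### C.2 Greedy rounds

**Lemma 13.** For $i\ge2$, let $j_i=i-\lceil\log_2(32H^5i^3)\rceil$, and let $\mathcal L_i$ be the event that $R_{1,i}\le j_i<R_{k,i}$ for all suboptimal $k$. Then $\mathbb P(\mathcal L_i^c)\le B2^{-i}/i$. On $\mathcal L_i$, every round $s$ of stage $i$ and every suboptimal $k$ satisfy

$$\mathbb P(A_s=k\mid\mathcal F_{s-1})\le\gamma_{R_{k,i}}+\pi_{k,s}\le Bi^32^{-i}.\tag{5}$$

*Proof.* By Proposition 5 and Markov's inequality, for every $n$,

$$\mathbb P\Big(\max_{r\in\Gamma_i}Z_{1,i}(n,r)\ge\log(i^52^i)\Big)\le i^{-4}2^{-i}.$$

Together with Lemma 6 and (3), this shows that arm 1 is rejected at any given stage $i\ge2$ with probability at most $Bi^{-4}2^{-i}$.

If $j_i<i/2$, then $2^{i/2}\le64H^5i^3$. This implies $i2^i\le B$, and the claimed probability bound is trivial. Otherwise $j_i\ge i/2\ge1$, and

$$\mathbb P(R_{1,i}>j_i)\le\sum_{j>j_i}Bj^{-4}2^{-j}\le Bi^{-4}2^{-j_i}\le B2^{-i}/i.$$

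Suppose next that $R_{1,i}\le j_i$ and $R_{k,i}\le j_i$ for a suboptimal $k$. Then $k$ is not rejected at stage $i$. By (F1) and (F2), the number of converting $\{1,k\}$-duels in $\mathcal S_{2^i}$ has compensator at least $2^i\gamma_{j_i}/H^3\ge32H^2i^2$. By Lemma 10(a) and (4), this situation has probability at most $e^{-4H^2i^2}+2^ie^{-i^2/2}$. Summing over $k$ proves the first claim.

On $\mathcal L_i$, every arm of smallest rank is optimal, so $k$ is played only in duels and probes. Its duels have total probability at most $\gamma_{R_{k,i}}\le2^{-j_i}\le Bi^32^{-i}$. Since $M_{s-1}\ge2^i$, Lemma 11(a) gives $\pi_{k,s}\le6(i+1)^22^{-i}$. ∎

### C.3 Power of the test

**Lemma 14.** A suboptimal arm $k$ is rejected at stage $i$ with probability at least $1-Be^{-i^{1/24}/B}$.

*Proof.* Let $i$ be large. Write $g=g_i$, $\pi_s=\pi_{k,s}$ and $\chi_s=\chi_{k,s}$.

**Step 1: decomposition for fixed $n$ and $r$.** Fix $n\le n_i$ and $r\in\Gamma_i\cap[1/(2H),\bar\mu]$. Put $W_s=\mathbf 1\{s\in\mathcal S_n\}$ and $\lambda_s=\log(v_s/r)$. Let $a_s,b_s$ be the coefficients of Lemma 11(b) at the point $(s+1,m_s)$.

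We have $\log f_s=\log v_s-\lambda_sx_s$ and $f_s=v_s-(v_s-r)x_s$. The $s$-th term of (1) therefore equals $q_s(a_s+b_sx_s)+y_s$, where

$$y_s=q_s\Big[\Big(\frac{\chi_s}{\pi_s}-1\Big)\log v_s+\lambda_sx_s\Big(r-\frac{\chi_s}{\pi_s}\Big)\Big]$$

satisfies

$$\mathbb E[y_s\mid\mathcal F_{s-1}]=q_s\lambda_sW_s(r\bar\theta_s-\theta_k).\tag{6}$$

Let $\tilde y_s=y_s\mathbf 1\{\mu_s\le\bar\mu\}$. When $\mu_s\le\bar\mu$, we have

$$0\le\log v_s\le2H\mu_s,\qquad 0\le\lambda_s\le B,\qquad q_s\le\min(\pi_s,B/m_s).$$

Consequently $|\tilde y_s|\le B$ and $\mathbb E[\tilde y_s^2\mid\mathcal F_{s-1}]\le B(\mu_s^2+W_s)/m_s$.

All sums below run over $s\le t_n$. Since $m_s\le\min(s,n+1)$,

$$\sum_s\frac{\mu_s^2}{m_s}=\sum_s\frac{m_s}{(s+1)^2}\le2+\log(n+1)\le Bi.$$

The sum $\sum_sx_s/m_s$ never exceeds $1+\log n_i$, and its compensator is at least $H^{-1}\sum_sW_s/m_s$. By Lemma 10(a), $\sum_sW_s/m_s\le2H(1+\log n_i)$ except with probability $e^{-i/8}$. Applying Lemma 10(c), we find that

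$$\sum_s\frac{W_s}{m_s}\le Bi\qquad\text{and}\qquad\sum_s\big(\tilde y_s-\mathbb E[\tilde y_s\mid\mathcal F_{s-1}]\big)\ge-i^{2/3}\tag{7}$$

both hold, except with probability $Be^{-i^{1/3}/B}$.

**Step 2: a good event.** Now let $n=\nu(J_i)$. The following properties hold together, except with probability $Be^{-i^{1/24}/B}$.

(i) *The events $\mathcal A_j$ and $\mathcal L_j$ hold for all $g\le j\le i$.* This follows from Lemmas 12 and 13.

(ii) *For all $s\ge4^g$, we have $1+\sum_{u<s}C_u\le\bar\mu(s+1)$.* Since $\theta^*\le1-1/H$, Lemma 10(b) bounds the failure probability at $s$ by $e^{-(s-1)/(2H^2)}$.

(iii) *The bounds (7) hold for all $r\in\Gamma_i\cap[1/(2H),\bar\mu]$.* Use Step 1, a union bound over $r$, and Lemma 6.

(iv) *If at least $4^g-1$ rounds of $\mathcal S_n$ were played in stages below $g$, then $\mathcal S_n$ contains at least $16H^2i^2$ converting $\{1,k\}$-duels.* For fixed $n$, the premise and (F2) give a compensator of at least $(4^g-1)\gamma_g/H^3\ge32H^2i^2$. Apply Lemma 10(a), then Lemma 6.

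(v) *If $N_{1k,i}\ge16H^2i^2$, then $k$ is rejected at stage $i$.* This is (4).

We show that (i)–(v) imply rejection. By (v), we may assume $N_{1k,i}<16H^2i^2$. Take $r=\hat r_{k,i}$, which lies in $[1/(2H),\bar\mu]$ by (i).

**Step 3: the probes were frequent enough.** Call a round $s\le t_n$ *active* if $m_s\ge4^g$. Since $m_{t_n+1}=J_i+1$ and $J_i>2^{i-1}\ge4^g$, the active rounds form a nonempty interval $[s_0,t_n]$, with $m_{s_0}=4^g$. As $m_s\le s$, property (ii) gives $\mu_s\le\bar\mu$ for $s_0\le s\le t_n+1$.

Let $s$ be active, and let $j$ be its stage. Since $s\le t_n$, we have $j<i$. At least $4^g-1$ rounds of $\mathcal S_n$ were played before $s$. By (iv) and our assumption on $N_{1k,i}$, they were not all played in stages below $g$. Hence $j\ge g$.

At round $s$ we had $N_{1k}<16H^2i^2\le g^5\le j^5$, so probes were not switched off. Every round due by time $s-1$ belongs to $\mathcal S_n$. Thus $M_{s-1}+1\le m_s$ and $\hat\mu_s\le\mu_s$. By (i), $|\hat r_{k,j}-r|\le2j^{-1/3}$ and $(\hat r_{k,j},\mu_s)\in\mathcal K$. Lemma 11(a) now gives

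$$\frac{1+2\epsilon_j}{(M_{s-1}+1)h(\hat r_{k,j},\hat\mu_s)}\ge\frac{(1+2\epsilon_j)e^{-Bj^{-1/3}}}{m_sh(r,\mu_s)}\ge\frac{1+\epsilon_i}{m_sh(r,\mu_s)}.$$

The second inequality holds because $j\ge g$ is large and $\epsilon_j\ge\epsilon_i$. The right-hand side is at most $B4^{-g}\le1/(2K)$. It is therefore at most $\pi_s$, and on every active round

$$q_s=\frac{1+\epsilon_i}{\Phi(s+1,m_s)}.$$

**Step 4: telescoping.** Sum Lemma 11(b) over the active rounds. The errors add up to at most $B$, because $m_s$ takes distinct values on the rounds with $x_s=1$. Since $1/B\le h\le B$ on $\mathcal K$,

$$\sum_sq_s(a_s+b_sx_s)\ge(1+\epsilon_i)\Big(\log\frac{\Phi(t_n+2,J_i+1)}{\Phi(s_0+1,4^g)}-B\Big)\ge(1+\epsilon_i)\big((i-1-2g)\log2-B\big).$$

On active rounds, (i) and (5) give $\theta^*-\bar\theta_s\le Bi^32^{-g}\le i^{-1/3}$. Hence $|r\bar\theta_s-\theta_k|\le2i^{-1/3}$. We also have $\tilde y_s=y_s$ for all $s\le t_n$, since both vanish on inactive rounds. By (6) and (7), $\sum_sy_s\ge-Bi^{2/3}$. Altogether,

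$$Z_{k,i}(n,r)\ge i\log2+i^{3/4}\log2-Bi^{2/3}\ge\log(i^52^i)$$

for large $i$, and $k$ is rejected. ∎

### C.4 Proof of Theorem 7

Write $V=V_t$, $\ell=\log_2V$ and $P=\mathbb P(A_{t+1}=k\mid\mathcal F_t)$. Let $I$ be the stage of round $t+1$. The rounds due by time $t$ are exactly those of $\mathcal S_V$.

The denominator in the theorem is $\theta^*Vh(r_k,\rho_t\theta^*)$, which lies between $V/B$ and $BV$. The claim is thus trivial for $V\le B$, and we assume that $V$ is large.

**A coarse bound.** Let $\mathcal J$ be the set of integers in $[\ell-\log_2(4H),\ell]$, an interval contained in $[\ell/2,\ell]$. Define

$$\Omega_1=\{M_t\ge V/(2H)\}\cap\bigcap_{i\in\mathcal J}\mathcal L_i.$$

Lemmas 10(a) and 13 give $\mathbb P(\Omega_1^c)\le B/(V\ell)$. On $\Omega_1$ we have $I\in\mathcal J$, and (5) gives $P\le B\ell^3/V$. Hence $\mathbb EP\le B\ell^3/V$. This proves the theorem when $\ell\le B$, so from now on we assume that $\ell$ is large.

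**The sharp bound.** Let $i_0=\lfloor\ell/4\rfloor$, and let $Q$ be the number of rounds of $\mathcal S_V$ played in stages below $i_0$. Let $\Omega_2$ be the event on which:

- for all $i\in\mathcal J$, the event $\mathcal A_i$ holds and $k$ is rejected at stage $i$;
- $\mathcal L_j$ holds for all $i_0\le j\le\ell$;
- $|M_t-\sum_{s\in\mathcal S_V}\bar\theta_s|\le V^{4/5}$;
- if $Q>\sqrt V$, then every pair has at least $\ell^5$ duel reports at the end of round $t$.

For the last item, $Q>\sqrt V$ and (F2) give each pair a compensator of at least $\sqrt V\gamma_{i_0}/H^3\ge V^{1/4}/(\ell H^3)\ge2\ell^5$. Lemmas 10, 12, 13 and 14 therefore yield $\mathbb P(\Omega_2^c)\le B\ell^{-4}$.

On $\Omega_1\cap\Omega_2$ we have $R_{k,I}=I$, so (5) gives

$$P\le\gamma_I+\pi_{k,t+1}\le B\ell^{-1/4}/V+\pi_{k,t+1}.$$

If $Q>\sqrt V$, then probes are switched off and $\pi_{k,t+1}=0$. Otherwise, (5) gives

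$$\sum_{s\in\mathcal S_V}(\theta^*-\bar\theta_s)\le\sqrt V+BV\ell^32^{-i_0}\le BV^{4/5}.$$

It follows that $|M_t-\theta^*V|\le BV^{4/5}$ and, since $t\ge V$, that $|\hat\mu_{t+1}-\rho_t\theta^*|\le BV^{-1/5}$. Moreover $|\hat r_{k,I}-r_k|\le I^{-1/3}$. By Lemma 11(a),

$$\pi_{k,t+1}\le\frac{1+B\ell^{-1/4}}{\theta^*V\,h(r_k,\rho_t\theta^*)}.$$

Finally, split $\mathbb EP$ over $\Omega_1\cap\Omega_2$, $\Omega_1\setminus\Omega_2$ and $\Omega_1^c$:

$$\mathbb EP\le\frac{1+B\ell^{-1/4}}{\theta^*V\,h(r_k,\rho_t\theta^*)}+\frac{B\ell^3}{V}\cdot\frac B{\ell^4}+\frac B{V\ell}\le\frac{1+B(\log(V_t+2))^{-1/4}}{t\,d(\rho_t\theta_k,\rho_t\theta^*)}.$$

This proves Theorem 7. ∎
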